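# Learning Rate and Momentum Schedules Cannot Overcome Vanishing Gradients in Reinforcement Finetuning: A Nearly Tight Worst-Case Bound for Linear Softmax Models

Claude

*Autonomous unpublished manuscript*

## Abstract

*Reinforcement finetuning (RFT)* is slow on inputs whose reward standard deviation $\sigma$ is small. For linear softmax models with orthonormal inputs, Razin et al. (2024) proved that gradient flow needs time $\Omega(1/\sigma^2)$, against $O(\ln(1/\sigma))$ for *supervised finetuning (SFT)*. However, a single large step solves their example. We show that, in the same model and with exact gradients, graded rewards make the obstacle resistant to tuning. We construct one dataset, with $\mathrm{poly}(1/\sigma)$ inputs and $\Theta(1/\sigma^2)$ labels, that a constant learning rate solves in $O(1/\sigma^2)$ steps. Yet every schedule of nonnegative learning rates and heavy-ball momentum coefficients in $[0,1]$ leaves some input unsolved for $\Omega(\sigma^{-2}/\ln^2(1/\sigma))$ steps. The learning rates may be unbounded and chosen with full knowledge of the dataset. On this dataset, $O(\ln(1/\sigma))$ steps suffice for SFT, and also for RFT with separate learning rates per input. A second example, with a single input, shows that per-input learning rates are not a general remedy either. Both examples use exponentially close reward values.

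## 1 Introduction

Language models are often adapted by following the gradient of an expected reward. Razin et al. (2024) showed that an input contributes little to this gradient when its reward standard deviation $\sigma$ is small. For linear models over orthonormal inputs, they derived an optimization time of $\Omega(1/\sigma^2)$ for RFT and $O(\ln(1/\sigma))$ for SFT.

An obvious response to a small gradient is to take a larger step. Razin et al. argued, with experimental support, that this should fail, since rescaling a batch gradient does not change the relative contributions of the inputs. Their theorem does not establish this claim. It concerns gradient flow, and one sufficiently large step solves its example (Proposition 1). Indeed, normalization, line search and momentum are known to improve the convergence rate of softmax policy gradient, up to problem-dependent constants (Mei et al., 2021; Lu et al., 2024; Chen et al., 2024). How much of the $1/\sigma^2$ delay can such methods remove?

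In this work, we prove that, in the worst case, **tuning the learning rate and heavy-ball momentum gains at most a factor of $O(\ln^2(1/\sigma))$** (Section 3). We keep the linear model, the orthonormal inputs and the exact gradients, and allow graded rewards. On our dataset, a constant learning rate solves all inputs in $O(1/\sigma^2)$ steps. Every schedule with momentum coefficients in $[0,1]$ needs $\Omega(\sigma^{-2}/\ln^2(1/\sigma))$ steps to do so. The dataset is fixed before the schedule, and the learning rates have no upper limit.

The cause is the sharing of one step size. Separate learning rates for each input solve the same dataset in $O(\ln(1/\sigma))$ steps. With a shared rate, some input is always passing between two suboptimal outputs. A step large enough to help the slow inputs makes this one overshoot, which leaves it with a far smaller gradient than any input had initially.

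Lastly, we ask whether per-input learning rates always suffice (Section 4). They do not. We give a single input with $K$ labels and constant initial reward standard deviation for which every schedule needs $\Omega(K^{1/5})$ steps, while SFT needs $O(\ln K)$.

**Related work:** Appendix A compares our results with earlier bounds and credits the techniques that we borrow.

## 2 Preliminaries: Finetuning with Arbitrary Schedules

**Model:** Let $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^N$ be orthonormal inputs and let $\theta\in\mathbb R^{K\times N}$. An input $\mathbf x$ has logits $z=\theta\mathbf x$ and label distribution $p=\mathrm{softmax}(z)$. For rewards $r_y\in[-1,1]$, its expected reward is $V(\mathbf x;\theta)=\sum_y p_yr_y$. We call the input *solved* if $V(\mathbf x;\theta)\ge 1/2$. In our examples, one label $\star$ has reward $1$ and all others have negative reward. Thus $\star$ is the most probable label of a solved input.

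**Reinforcement finetuning:** A *schedule* is any sequence of learning rates $\eta_t\in[0,\infty)$ and momentum coefficients $\beta_t\in[0,1]$. Starting from $\theta_{-1}=\theta_0$, RFT performs
$$\theta_{t+1}=\theta_t+\beta_t(\theta_t-\theta_{t-1})+\eta_t\sum\nolimits_{n=1}^N\nabla_\theta V(\mathbf x_n;\theta_t).$$
Averaging over inputs instead of summing only rescales $\eta_t$. By orthonormality, the logits of each input obey
$$z(t+1)=z(t)+\beta_t\big(z(t)-z(t-1)\big)+\eta_t\,g(t),\qquad g_y=p_y(r_y-V).\tag{1}$$
Every run of an adaptive rule for choosing $(\eta_t,\beta_t)$ produces a schedule. A lower bound over all schedules therefore covers line search, Polyak steps, and normalizing or clipping the batch gradient by its norm.

**Supervised finetuning:** SFT toward the label $\star$ follows (1) with $g=\mathbf e_\star-p$.

**Few reward values are easy:** The following elementary observation shows what a schedule-independent lower bound requires. Its proof is in Appendix B.5.

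**Proposition 1.** *Suppose that each input has at most $m$ distinct reward values. For every $\epsilon>0$, some schedule without momentum brings all inputs within $\epsilon$ of their optimal reward in $m-1$ steps.*

The example of Razin et al. (2024) has $m=2$.

## 3 No Shared Schedule Substantially Beats a Constant Learning Rate

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every sufficiently large integer $k$, there is a problem with $K=k+3$ labels and $N\le k^C$ orthonormal inputs satisfying the following. All initial probabilities are at least $1/(20k^2)$, and the smallest initial reward standard deviation $\sigma$ satisfies $\sigma^2=\Theta(1/k)$. Moreover:*

1. *For every schedule, some input has $V(\mathbf x_n;\theta_t)<0$ for all $t\le ck/\ln^2k$. At none of these times is $\star$ its most probable label.*
2. *RFT with $\eta_t=1$ and $\beta_t=0$ solves all inputs in $O(k)$ steps.*
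3. *RFT without momentum, with separate learning rates for each input, can solve all inputs in $O(\ln k)$ steps.*
4. *SFT with $\eta_t=1$ and $\beta_t=0$ solves all inputs in $O(\ln k)$ steps.*

Items 1 and 2 determine the performance of the best schedule up to a factor of $O(\ln^2(1/\sigma))$. By Proposition 1, the number of distinct rewards is also optimal up to this factor.

**Construction:** Let $\gamma=e^{-k^2}$ and $\delta=4k\gamma$. The labels are $a,b,1,\dots,k,\star$. All inputs share the rewards
$$r_a=-1,\qquad r_b=-\tfrac12,\qquad r_j=-\gamma^j\ \ (1\le j\le k),\qquad r_\star=1.\tag{2}$$
We call $1,\dots,k,\star$ the *upper* labels. Their initial logits are also shared:
$$e^{z_j(0)}=\frac{2e^{-j\delta}}{k},\qquad e^{z_\star(0)}=\frac1{10k}.$$
Inputs differ only in $(z_a(0),z_b(0))$, which lies on a path $\Gamma$ consisting of two segments:
$$\Gamma_1:\ (\ln k-10,\,10)\to(0,\,\ln k),\qquad \Gamma_2:\ (0,\,\ln k)\to(0,\,0).$$
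The training inputs correspond to a grid on $\Gamma$ that contains the corner $(0,\ln k)$. Its spacing is inverse polynomial in $k$ and is fixed in Lemma 5. Since the inputs are orthonormal, some $\theta_0$ realizes these logits.

*Proof sketch (full proof in Appendices B.1 to B.3).* Under small steps, probability moves from $a$ to $b$, then to the upper labels, and finally to $\star$.

To be fast, a schedule must give some gradient a cumulative weight larger than a multiple of $\ln k$. By continuity, some point of $\Gamma$ is midway between $a$ and $b$ when that gradient is computed. This point overshoots so far toward $b$ that it cannot leave in time unless a learning rate exceeds $k^5$.

At the first such learning rate, some point is on its way from $b$ to the upper labels. A sensitivity estimate shows that a training input is too. This input overshoots toward $1,\dots,k$. It must then pass these labels one per step, however large the later learning rates are. ∎

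**Role of the close rewards:** The exponentially small gaps in (2) serve only to handle learning rates above $k^5$. With $\gamma=\delta=0$ there are four reward values, and the same proof gives item 1 for all schedules with $\eta_t\le k^5$.

## 4 Per-Input Learning Rates Are Not a General Remedy

Item 3 of Theorem 1 suggests rescaling each input's gradient separately. For example, GRPO (Shao et al., 2024) divides by an estimate of the reward standard deviation. For a single input and exact gradients, every such rescaling is a schedule, so the next result applies to all of them.

**Theorem 2.** *For every sufficiently large $k$, there is a problem with one input and $K=k^5+k+1$ labels satisfying the following. All initial probabilities are at least $1/(3K)$, and the initial reward standard deviation is at least $1/3$. Every schedule has $V(\mathbf x;\theta_t)<0$ for all $t<k$, whereas some schedule solves the input in $k+1$ steps. SFT with $\eta_t=1$ and $\beta_t=0$ solves it in $O(\ln k)$ steps.*

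*Proof sketch (full proof in Appendix B.4).* Replace $a$ and $b$ by $k^5$ labels of reward $-1$. The sum of the logits is conserved. Hence, lowering these labels by even a constant raises $1,\dots,k$ far above $\star$. The overshoot from Theorem 1 thus becomes unavoidable. ∎

## 5 Conclusion

For linear softmax models with graded rewards, the $1/\sigma^2$ delay of RFT can persist, up to logarithmic factors, under every shared schedule of learning rates and heavy-ball momentum. This holds even when each input is easy on its own. The result gives a worst-case justification for the finding of Razin et al. (2024) that larger learning rates do not help.

### 5.1 Limitations and Future Work

Theorem 1 guarantees one unsolved input among polynomially many, so the gap in mean reward may be only inverse polynomial. The exponent $C$ is large, and we did not optimize it. We do not cover coordinatewise methods such as Adam, look-ahead momentum, momentum coefficients above one, or regularized objectives. It would be interesting to know which of these can remove the delay.

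## References

- Carmon, Duchi, Hinder and Sidford (2020). Lower bounds for finding stationary points I. *Mathematical Programming*.
- Chen, Huang, Lee and Hsieh (2024). Accelerated policy gradient: On the convergence rates of the Nesterov momentum for reinforcement learning. arXiv:2310.11897.
- Garg, Tosatto, Pan, White and Mahmood (2022). An alternate policy gradient estimator for softmax policies. arXiv:2112.11622.
- Johnson, Pike-Burke and Rebeschini (2023). Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. *NeurIPS*.
- Lattimore (2026). A diffusion analysis of policy gradient for stochastic bandits. arXiv:2603.10219.
- Li et al. (2021). Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270.
- Liu, Li and Wei (2024). Elementary analysis of policy gradient methods. arXiv:2404.03372.
- Lu, Aghaei, Raj and Vaswani (2024). Towards principled, practical policy gradient for bandits and tabular MDPs. arXiv:2405.13136.
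- Ma and Chen (2026). A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418.
- Ma and Zhang (2026). A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656.
- Mei, Xiao, Dai, Li, Szepesvári and Schuurmans (2020a). Escaping the gravitational pull of softmax. *NeurIPS*.
- Mei, Xiao, Szepesvári and Schuurmans (2020b). On the global convergence rates of softmax policy gradient methods. arXiv:2005.06392.
- Mei, Gao, Dai, Szepesvári and Schuurmans (2021). Leveraging non-uniformity in first-order non-convex optimization. *ICML*.
- Razin, Zhou, Saremi, Thilak, Bradley, Nakkiran, Susskind and Littwin (2024). Vanishing gradients in reinforcement finetuning of language models. arXiv:2310.20703.
- Razin, Wang, Strauss, Wei, Lee and Arora (2025). What makes a reward model a good teacher? An optimization perspective. arXiv:2503.15477.
- Shao et al. (2024). DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300.
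- Vaswani, Sun and Babanezhad (2026). Convergence of steepest descent and Adam under non-uniform smoothness. arXiv:2605.30648.

## A Related Work

**Slow softmax policy gradient:** The closest result is Theorem 2 of Razin et al. (2024). Razin et al. (2025) give variance-dependent lower bounds for general autoregressive policies, also under gradient flow. The lower bounds of Mei et al. (2020a,b) and Li et al. (2021) restrict the learning rate. The last of these is much larger than ours, but relies on a long horizon. Our problems have horizon one and allow unbounded learning rates.

**Large and adaptive steps:** Mei et al. (2021), Liu et al. (2024) and Lu et al. (2024) obtain linear convergence with adaptive learning rates. Theorem 1 shows that no such scalar rule avoids a long initial delay. The monotonicity of the expected reward under arbitrary learning rates, which we use, appears in Liu et al. (2024). Garg et al. (2022, Appendix H) discuss informally both the benefit of very large steps and the risk of saturating a suboptimal action. Lattimore (2026) shows that large learning rates can be harmful because of sampling noise, which is absent here.

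**Lower bounds over schedules:** Ma and Chen (2026) and Ma and Zhang (2026) treat predetermined schedules for smooth convex objectives. Vaswani et al. (2026) treat momentum with bounded, nonincreasing steps on the logistic loss. In Theorem 1, one fixed problem defeats all schedules, including those tailored to it. Johnson et al. (2023) give a step-size-independent bound for policy mirror descent using a long chain of states.

**Techniques:** Lemma 1 follows the classical idea of allowing progress along only one link of a chain per step (see Carmon et al., 2020). Lemma 4 is a discrete Sturm comparison argument.

## B Deferred Proofs

### B.1 Notation and a Chain Lemma

Throughout, $k$ exceeds a suitable absolute constant. Unrolling (1) gives
$$z(t)=z(0)+\sum_{s<t}C_{t,s}\,g(s),\qquad C_{t,s}=\eta_s\sum_{i=s}^{t-1}\prod_{l=s+1}^{i}\beta_l\ \in[\eta_s,\,t\eta_s].\tag{3}$$
The increment $d(t)=z(t)-z(t-1)$ is also a nonnegative combination of earlier gradients. The total weight $S(t)=\sum_{s<t}C_{t,s}$ obeys (1) with $g$ replaced by $1$.

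Since $\sum_yg_y=0$, the sum of the logits is conserved. Also, $\|g\|_1=\mathbb E|r-V|\le1$.

We repeatedly use the following fact. The inequality $V\ge v$ is equivalent to
$$\sum\nolimits_y e^{z_y}(r_y-v)\ge0.\tag{4}$$
It is therefore preserved by any step that does not lower a logit with $r_y>v$ and does not raise a logit with $r_y<v$. In particular, $V$ is nondecreasing when there is no momentum.

Call time $t$ *$i$-ordered* if $z_j(t)-z_{j+1}(t)\ge\delta$ and $d_j(t)\ge d_{j+1}(t)$ for all $i\le j<k$. Call it *locked* if $z_k(t)-z_\star(t)\ge2k^3$ and $d_k(t)\ge d_\star(t)$.

**Lemma 1.** *Suppose that the upper labels have the rewards in (2), and that all other labels have reward at most $-1/2$. Let $t$ be $i$-ordered, where $1\le i\le k$.*

*(a) If $i<k$ and $V(t)\le-\gamma^i/(2k)$, then $r_k-V(t)\ge|V(t)|/2$ and time $t+1$ is $(i+1)$-ordered.*

*(b) If $t$ is locked, then all times $t,\dots,t+k-i$ are locked and have $V<0$.*

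*Proof.* (a) For $i<j\le k$,
$$|V|\ \ge\ r_j-V\ \ge\ (1-2k\gamma)|V|\ \ge\ e^{-\delta}|V|.$$
This gives the first claim. Since $p_j\ge e^\delta p_{j+1}$, it also gives $g_j\ge g_{j+1}$ for $i<j<k$. The second claim now follows from (1).

(b) Each of the at most $k$ labels $i+1,\dots,k,\star$ has probability at most $p_i$. So the remaining labels, whose rewards are at most $-\gamma^i$, have total probability at least $1/(k+1)$. Hence
$$V\le e^{-2k^3}-\frac{\gamma^i}{k+1}\le-\frac{\gamma^i}{2k}.$$
If $i<k$, part (a) applies and gives $g_k\ge p_k\gamma^k/(4k)\ge2p_\star\ge g_\star$. Thus $t+1$ is locked and $(i+1)$-ordered, and we may iterate. ∎

### B.2 Proof of Theorem 1: The Lower Bound

Fix a schedule and run (1) from every point of $\Gamma$, whether or not it is a training input. At each time, the logits depend continuously on the starting point. Set
$$R=k^5,\qquad B=8\ln k,\qquad T=\lfloor ck/\ln^2k\rfloor,$$
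where $c$ is a sufficiently small absolute constant. Let $t_0$ be the first $t<T$ with $\eta_t>R$, or $t_0=T$ if there is none. Then
$$e^{-B}S(t)\le k^{-8}T^2R\le 1/k\qquad\text{for all } t\le t_0.\tag{5}$$

Let $Q$ be the total probability of the upper labels. Define the *depth* $D=z_b-z_1-\ln k$, and note that $z_b(0)-1\le D(0)\le z_b(0)$. A point is *stalled through $t$* if $D(s)\ge4$ for all $s\le t$. Since $g_a\le0$ always, $z_a$ is nonincreasing.

#### B.2.1 Stalled Points

Call time $s$ *falling* if $D(s)\le D(s-1)$ and $g_1(s)\ge g_b(s)$.

**Lemma 2.** *Consider a point that is stalled through $t$.*

*(a) At every time $s\le t$,*
$$Q\le2e^{-D}p_b,\qquad V\le-0.4,\qquad g_1\ge\dots\ge g_k\ge2g_\star>0,\qquad g_1-g_b\le5e^{-D}.$$

*(b) Let $s<t$. If $s$ is falling, or is the first time with $D(s+1)<D(s)$, then $s+1$ is falling. In particular, on $\{0,\dots,t\}$ the depth is first nondecreasing and then nonincreasing.*

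*Proof.* (a) We use induction on $s$. By (3) and the ordering of earlier gradients, $p_j\ge e^\delta p_{j+1}$ for $j<k$, and $p_\star\le p_k/10$. Hence
$$Q\le(k+1)p_1\le2e^{-D}p_b\le0.04,\qquad V\le-\tfrac12+\tfrac32Q\le-0.4.$$
It follows that $e^{-\delta}|V|\le r_j-V\le|V|$ for all $j$, which orders $g_1,\dots,g_k$. Next, $g_\star=p_\star(1+|V|)\le0.35\,p_k|V|\le g_k/2$. Finally, $g_1\le Q$ and $g_b\ge-3Q/2$ give the last inequality.

(b) We first show that $W=\min\{V,r_b\}$ is nondecreasing. By (a), no step lowers an upper logit or raises $z_a$. So, by (4), the inequality $V\ge r_b$ persists once it holds. If instead $V(s)<r_b$, then the same was true at all earlier times, and $g_b$ has always been positive. The next step then does not lower $z_b$, and (4) with $v=V(s)$ gives $V(s+1)\ge V(s)$.

In both cases of the statement, (1) yields $g_1(s)\ge g_b(s)$ and $D(s+1)\le D(s)$. The inequality $g_1\ge g_b$ is equivalent to
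$$\frac{e^{-D}}k\ \ge\ \frac{r_b-W}{r_1-W}.$$
The right side decreases in $W$, so the inequality persists at time $s+1$. ∎

#### B.2.2 Some Point Remains Stalled

**Lemma 3.** *Some point of $\Gamma$ has $D(s)\ge5$ for all $s\le t_0$.*

*Proof.* Call a point *trapped* if, for some $t\le t_0$, it has $D(t)\ge B$ and $D(s)\ge5$ for all $s<t$. Take the first such $t$. Since $D(0)<B$, we have $D(t)>D(t-1)$, so the momentum carried from this step does not lower the depth. By Lemma 2(a), (5) and induction, every $s\in[t,t_0]$ then satisfies
$$D(s)\ge B-5e^{1-B}S(s)\ge B-1.$$
A trapped point therefore proves the lemma. Assume from now on that there is none.

For a point of $\Gamma_1$, let $A(t)=z_a(0)-z_a(t)$, and let $\tau(t)$ be the total increase of the upper logits. Suppose that
$$\tau(s)\le1\quad\text{and}\quad D(s)\ge7\qquad\text{for all }s<t.\tag{6}$$
At these times, the upper labels satisfy $\sum e^{z_y}\le3e$, and conservation gives $e^{z_a+z_b}=ke^{-\tau}\ge k/e$. Hence $Q^2\le9e^3p_ap_b/k$. Moreover, $|g_a|=p_a(V+1)\ge p_ap_b/2$. The upper gradients thus sum to at most $2Q\le40\sqrt{|g_a|/k}$. By (3) and the Cauchy–Schwarz inequality,
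$$\tau(t)\le40\sqrt{S(t)A(t)/k}.\tag{7}$$
Also, $z_b$ has increased by $A(t)-\tau(t)$, and $z_1$ by at most $\tau(t)$. Therefore
$$D(t)\ge9+A(t)-2\tau(t).\tag{8}$$

Let $t^*$ be the first $t\le t_0$ with $\max_{s<t}C_{t,s}>36B$, or $t^*=t_0+1$ if there is none. For $t<t^*$ we have $S(t)\le36BT$. By the choice of $c$, (7) then gives $\tau(t)\le\sqrt{A(t)/(2B)}$. If $A(t)>2B$, then $\tau(t)\le A(t)/4$, and by (8) the point is trapped. So $A(t)\le2B$, which gives $\tau(t)\le1$ and $D(t)\ge7$. By induction, (6) holds on all of $\Gamma_1$ for $t=t^*$.

This proves the lemma if $t^*=t_0+1$. Suppose that $t^*\le t_0$. We claim that, for each $s<t^*$, some point of $\Gamma_1$ has $z_a(s)=z_b(s)$. It suffices to compare the two endpoints:

- At $(0,\ln k)$, we have $z_a(s)\le0<\ln k-1\le z_b(s)$.
- At $(\ln k-10,10)$, as long as $A\le1$ we have $z_b-z_a\le22-\ln k$. Then $|g_a|\le2(p_b+Q)\le4e^{22}/k$. Since $36BT\cdot4e^{22}/k\le1$, induction gives $A(s)\le1$ for all $s<t^*$. Hence $z_a(s)>z_b(s)$.

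The claim follows by continuity.

Now choose $s<t^*$ that maximizes $C_{t^*,s}$, and take a point with $z_a(s)=z_b(s)$. It has $p_a(s)=p_b(s)\ge1/3$, so $|g_a(s)|\ge1/18$. Thus
$$A(t^*)\ge C_{t^*,s}/18>2B,\qquad S(t^*)\le TC_{t^*,s}\le18TA(t^*).$$
By (7), $\tau(t^*)\le40\sqrt{18T/k}\,A(t^*)\le A(t^*)/4$. By (8), the point is trapped, which is a contradiction. ∎

#### B.2.3 From the Path to Polynomially Many Inputs

Parameterize $\Gamma$ by $\xi$, at unit speed in the $\ell_\infty$ norm.

**Lemma 4.** *There is an absolute constant $C_0$ such that every point stalled through $t_0$ satisfies $\|\partial_\xi z(s)\|_\infty\le k^{C_0}$ for all $s\le t_0$. At the corner, the derivatives are one-sided.*

*Proof.* The Jacobian of $g$ with respect to $z$ is $\mathrm{diag}(g)-gp^\top-pg^\top$. Its $\ell_\infty$ operator norm is at most $3\|g\|_1$. Let $f_s=3\eta_s\|g(s)\|_1$, and define a nondecreasing sequence by
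$$u_{-1}=u_0=1,\qquad u_{s+1}-u_s=\beta_s(u_s-u_{s-1})+f_su_s.$$
Differentiating (1) and using induction gives $\|\partial_\xi d(s)\|_\infty\le u_s-u_{s-1}$ and $\|\partial_\xi z(s)\|_\infty\le u_s$. For $s<t_0$, a single step satisfies $u_{s+1}\le(2+3R)u_s$.

*A comparison bound.* Suppose that, on an interval $[t_1,t_2]$ with $t_1<t_2\le t_0$, a sequence $X$ satisfies $|X_s|\le M$ and
$$X_{s+1}-X_s\ge\beta_s(X_s-X_{s-1})+f_s\qquad(t_1<s<t_2).\tag{9}$$
Let $Y_s=e^{X_s}$. By convexity,
$$Y_{s+1}-Y_s\ge Y_s(X_{s+1}-X_s)\ge\beta_s(Y_s-Y_{s-1})+f_sY_s.$$
Consequently, $\omega_s=u_{s+1}Y_s-u_sY_{s+1}$ satisfies $\omega_s\le\beta_s\omega_{s-1}$. So $\omega_s\le u_{t_1+1}e^M$ for $t_1\le s<t_2$. Summing the identity
$$\frac{u_{s+1}}{Y_{s+1}}-\frac{u_s}{Y_s}=\frac{\omega_s}{Y_sY_{s+1}}$$
over at most $k$ steps yields
$$u_{t_2}\le2ke^{4M}u_{t_1+1}.\tag{10}$$

*Choosing $X$.* The upper gradients are positive and the entries of $g$ sum to zero. Hence $g_b\le|g_a|$, and
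$$\|g\|_1=2|g_a|+2\max\{-g_b,0\}\le-4g_a-2g_b.$$
Also, $z_b\ge0$ because the point is stalled, and $z_a+z_b\le\ln k$ by conservation. There are three regimes:

- If $z_a\ge-B$, take $X=-12z_a-6z_b$.
- If $z_a<-B$ and $D\le B$, then $|g_a|\le p_a\le e^{-B}$. So $\|g\|_1\le4e^{-B}+2(g_1-g_b)$, and we take $X=12e^{-B}S-6D$.
- If $z_a<-B$ and $D>B$, the same bound and Lemma 2(a) give $\|g\|_1\le14e^{-B}$. Take $X=42e^{-B}S$.

On an interval spent in one regime, (1) gives (9). The bounds above, together with (5), give $|X|\le24B$.

Since $z_a$ is nonincreasing and $D$ is unimodal, $\{0,\dots,t_0\}$ splits into at most four such intervals. Applying (10) within them, and the single-step bound at their boundaries, gives
$$u_{t_0}\le\big(2ke^{96B}(2+3R)^2\big)^4\le k^{C_0}.\qquad∎$$

**Lemma 5.** *If the grid has spacing at most $k^{-C_0}/2$, then some training input is stalled through $t_0$ and has $p_1(t_0)\ge e^{-5}/(10k)$.*

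*Proof.* The function $h(\xi)=\min_{s\le t_0}D(s)$ is continuous. It is at least $5$ somewhere by Lemma 3, and at most $0$ at the endpoint $(0,0)$. Hence there is an interval on which $4\le h\le5$, with values $5$ and $4$ at its ends. By Lemma 4, $h$ is $2k^{C_0}$-Lipschitz on this interval. The interval therefore contains a training input.

We claim that, for this input, $t_0$ is falling and $D(t_0)\le5$. If $D(0)>5$, then the depth strictly decreases at some step, and the claim follows from Lemma 2(b). If $D(0)\le5$, then the input lies on $\Gamma_2$. There $e^{z_a(0)}=1$, and the upper labels satisfy $\sum e^{z_y(0)}\ge1.9$. So (4) gives $V(0)\ge r_b$. Time $0$ is then falling, and Lemma 2(b) again gives the claim.

At time $t_0$, the inequality $g_1\ge g_b$ gives $r_b-V\le p_1/p_b\le1/k$. On the other hand, $V+1\le2(p_b+Q)\le4p_b$. Thus $p_b\ge1/10$, and $p_1=p_be^{-D}/k\ge e^{-5}/(10k)$. ∎

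#### B.2.4 Concluding the Lower Bound

Take the training input from Lemma 5. Through time $t_0$, it has $V<0$ and $p_\star<p_k$. If $t_0=T$, we are done. So far, Appendix B.2 applies equally when $\gamma=\delta=0$, which proves the remark at the end of Section 3.

Otherwise, $\eta_{t_0}>R$. Let $\rho=z_1-z_k\ge0$. Through time $t_0$,
$$g_1-g_k\le(p_1-p_k)(r_1-V)\le\rho.$$
By (1), $\rho(s+1)\le(2+R)\rho(s)$ for $s<t_0$. Hence
$$\rho(t_0)\le k\delta(2+R)^k\le1.$$
It follows that $p_k(t_0)\ge e^{-6}/(10k)$, and so $g_k(t_0)=\Omega(1/k)$. By (3) and Lemma 2(a),
$$z_k(t_0+1)-z_\star(t_0+1)\ge R\,g_k(t_0)/2\ge2k^3.$$
All gradients through time $t_0$ are ordered as in Lemma 2(a). Thus time $t_0+1$ is $1$-ordered and locked. Lemma 1(b) gives $V<0$ and $p_\star<p_k$ through time $t_0+k\ge T$. This proves item 1. ∎

### B.3 Proof of Theorem 1: Initialization and Upper Bounds

**Initialization:** Initially, each of the three groups $\{a\}$, $\{b\}$ and the upper labels satisfies $\sum e^{z_y}\ge1$. The sum over all labels is at most $2k$. So all probabilities are at least $1/(20k^2)$.

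One group has probability at least $1/3$, and each other group at least $1/(2k)$. Rewards in different groups differ by at least $0.4$. Hence every input has reward variance at least $1/(40k)$. At the corner, the variance is at most $\mathbb E(r-r_b)^2\le7/k$. Thus $\sigma^2=\Theta(1/k)$. The grid has $O(k^{C_0}\ln k)$ points.

**Items 2 and 3:** Fix an input, use no momentum, and let $\epsilon=1/240$. Since $V$ is nondecreasing, we may split the run into two phases.

*Phase 1: $V\le-\epsilon$.* Consider any learning rates with $\eta_t\|g(t)\|_1\le1$. These include $\eta_t=1$ and the per-input choice $\eta_t=1/\|g(t)\|_1$. Let $q(t)=\sum_{s<t}\eta_sQ(s)$.

The upper gradients are positive and sum to at least $\epsilon Q/2$. So $q$ grows by at most $2/\epsilon$ per step, and conservation gives
$$z_a+z_b\le\ln k-\epsilon q/2.$$
For $y\in\{a,b\}$, a step lowers $z_y$ by at most $\min\{1,2\eta_tp_y\}$. It therefore raises $e^{-z_y}$ by at most $4\eta_tp_ye^{-z_y}\le4\eta_tQ$. Hence
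$$e^{-z_y}\le1+4q,\qquad e^{z_y}\le k(1+4q)e^{-\epsilon q/2}.\tag{11}$$
During this phase $1-Q\ge\epsilon/2$, so
$$\frac1Q\le\frac2\epsilon\cdot\frac{1-Q}{Q}\le\frac2\epsilon\,(e^{z_a}+e^{z_b})=O\big(ke^{-\epsilon q/4}\big).$$
Since $Q\le1$, it follows that $q=O(\ln k)$ up to and including the end of the phase.

With $\eta_t=1$, the length of the phase is
$$\sum_t\frac{q(t+1)-q(t)}{Q(t)}=O(k)\sum_t\big(q(t+1)-q(t)\big)e^{-\epsilon q(t)/4}=O(k).$$
With $\eta_t=1/\|g(t)\|_1$, the decreases among $z_a,z_b$ total $1/2$ in every step. The logit $z_a$ is monotone, $z_b$ is unimodal, and both are $O(\ln k)$ in absolute value by (11). So the phase lasts $O(\ln k)$ steps.

In either case, no upper logit gains more than $1$ during the phase. Indeed, as long as this holds, each upper probability is at most $2eQ/k$. Each gain after the next step is then at most $4eq/k\le1$.

*Phase 2: $-\epsilon<V<1/2$.* At its start, $p_j\le60p_\star$ for all $j$, and $Q\ge1/4$. Hence $p_\star=\Omega(1/k)$. As long as $p_j\le60p_\star$ for all $j$,
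$$g_a,g_b<0,\qquad g_j\le\epsilon p_j\le p_\star/4,\qquad g_\star\ge p_\star/2.$$
Thus the condition persists, and $g_\star$ exceeds every other entry of $g$ by at least $p_\star/4$. One sufficiently large step now solves the input, which proves item 3.

With $\eta_t=1$, each step multiplies $(1-p_\star)/p_\star$ by at most $e^{-p_\star/4}\le1-p_\star/8$. Since $V<1/2$ implies $p_\star<3/4$, this ratio falls by at least $1/32$ per step. It starts at $O(k)$, which proves item 2.

**Item 4:** An SFT step raises $\ln\big(p_\star/(1-p_\star)\big)$ by at least $1-p_\star$. After $O(\ln(1/p_\star(0)))$ steps, we have $p_\star\ge3/4$, and hence $V\ge1/2$. ∎

### B.4 Proof of Theorem 2

Keep the upper labels and their rewards from (2), and add $k^5$ *low* labels of reward $-1$. Set $z_j(0)=-j\delta$. For $\star$ and for every low label, set $e^{z_y(0)}=k^{-4}$.

All initial probabilities are at least $1/(3K)$. The low labels and the labels $1,\dots,k$ each have total probability $1/2+o(1)$, so the reward standard deviation is $1/2+o(1)$. There are $k+2$ reward values, so Proposition 1 gives a schedule with $k+1$ steps. The SFT bound follows as in item 4 above.

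For the lower bound, fix a schedule. Let $\kappa=200k^{-4}$, $\rho=\max_{1\le j\le k}(z_j-z_k)$ and $\Delta(t)=z_k(t)-z_k(0)$. For $t\le k-1$, our induction hypothesis is that time $t$ is $(t+1)$-ordered, and that every $s<t$ satisfies
$$V(s)<r_k,\qquad 0<g_\star(s)\le\kappa g_k(s),\qquad\rho(s)\le k^{4s+1}\delta\le1.$$
This holds for $t=0$. If $\Delta(t)\ge3k^3$, then time $t$ is locked by (3), and Lemma 1(b) gives $V<0$ through time $k-1$, completing the proof. Assume therefore that $\Delta(t)<3k^3$.

At earlier times, $g_j-g_k\le(p_j-p_k)(r_k-V)\le2\rho g_k$ for all $j$. By (3),
$$\rho(t)\le k\delta+6k^3\max_{s<t}\rho(s)\le k^{4t+1}\delta\le1,$$
where an empty maximum is zero. So each $z_j$ has gained at most $3k^3+1$, while $z_\star$ has gained at most $3k^3\kappa\le1/2$. The low logits are equal and nonincreasing. By conservation, each has lost at most $4k^4/k^5\le1/2$.

Let $Z=\sum_ye^{z_y(t)}$, and let $P$ be the total probability of the low labels. The preceding bounds give
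$$P\ge\frac k{2Z},\qquad p_\star\le\frac{2k^{-4}}Z\le\frac P2,\qquad Z\le6ke^{z_k}.$$
Put $i=t+1$. Each of the labels $i+1,\dots,k,\star$ has probability at most $\max\{p_i,P\}$. So $P+p_1+\dots+p_i\ge1/(k+1)$, and
$$V(t)\le-\frac P2-\sum_jp_j\gamma^j\le-\frac{\gamma^i}{k+1}<0.$$
If $t=k-1$, we are done. Otherwise, Lemma 1(a) shows that time $t+1$ is $(t+2)$-ordered and that $r_k-V\ge|V|/2\ge P/4$. Hence
$$g_k(t)\ge\frac{p_kP}4\ge\frac1{48Z},\qquad 0<g_\star(t)\le\frac{4k^{-4}}Z\le\kappa g_k(t).$$
This completes the induction. ∎

### B.5 Proof of Proposition 1

An input with a single reward value is already optimal. Consider an input with reward values $v_1<\dots<v_{m'}$, where $2\le m'\le m$. Initially, $V>v_1$.

Suppose that $V(t)>v_i$ with $i\le m'-2$. Labels of reward at most $v_i$ have negative gradient, and optimal labels have positive gradient. So
$$\sum\nolimits_ye^{z_y+\eta g_y}(r_y-v_{i+1})\to\infty\qquad\text{as }\eta\to\infty.$$
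Thus every sufficiently large step gives $V(t+1)>v_{i+1}$.

Once $V(t)>v_{m'-1}$, only optimal labels have positive gradient. Then $V(t+1)\to v_{m'}$ as $\eta\to\infty$. There are finitely many inputs, so at each step one learning rate is large enough for all of them. Hence $m-1$ steps suffice. ∎
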